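# All-or-Nothing Label Efficiency on Data-Augmentation Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmentation-graph theory explains the label efficiency of self-supervised learning by two numbers: the probability $\alpha$ that an augmentation changes a label, and the spectral gap $\gamma$ of the graph inside each class. We determine how much computation it takes to obtain this efficiency on unseen points. For augmentations with a Gaussian noise component, we give a contrastive algorithm with error $K/n_L+O(K\alpha/\gamma)+\varepsilon$ from $n_L$ labels in $K$ balanced classes. It runs in time $\exp(\tilde O(1/\gamma))$ when the label is any function of a few unknown linear features. It needs no kernel values, no tail assumption on the data, no realizability of eigenfunctions and no optimization oracle. The exponent is optimal under the subexponential hardness of Learning with Errors. For linear labels in dimension $d$, negligible $\alpha$ and $\gamma=d^{-a}$ with $0<a\le1$, every learner running in time $\exp(\gamma^{-0.99})$ has worst-case error $\Omega(\min\{1,d/n_L\})$, which is the supervised rate. The number of labels needed for error $\varepsilon$ therefore falls from $\Theta(d/\varepsilon)$ to one at running time $\exp(\gamma^{-1\pm o(1)})$.

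## 1 Introduction

Pretraining on augmented views of unlabeled images lets a classifier do well with one or ten percent of the usual labels (Chen et al., 2020). The standard explanation is geometric. Augmentations join the data into a graph, few edges of the graph cross between classes, and each class is well connected. A few labels then determine the rest (HaoChen et al., 2021).

Oberman (2026) states this explanation as an error bound $C/n_L+R_{\mathrm{DA}}(y)$, whose second term is proportional to the label cut. The bound is transductive, its algorithm takes the kernel values on the sample as input, and the extension to unseen points is left open. Existing inductive bounds replace the kernel by other resources, typically a function class that contains the ideal features and an oracle that minimizes a nonconvex loss over it. Some such resource seems necessary, because in high dimension the views of different training examples almost never meet. So a basic question remains. If the population graph is as good as the theory asks, can a learner with only samples and bounded time save any labels?

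We answer this question for noise augmentations, the running example of HaoChen et al. There is a threshold in the running time, and it is set by the spectral gap. Above the threshold, a bounded number of labels suffices. Below it, in the worst case, unlabeled data improve the supervised error by at most a constant factor, at every polynomial label budget.

**Contributions.**

- **An inductive algorithm from the cut and the gap (Theorem 6).** Two semidefinite programs and a nearest-neighbor probe achieve error $e^{-n_L/2K}+56K\alpha/\gamma+\varepsilon$ in time $\exp(\tilde O(1/\gamma))$. The main step shows that a spectral gap makes the data dominated by a Gaussian outside a small set, in a form an algorithm can certify.
- **A simulation theorem (Theorem 8).** We construct linearly separable instances with negligible cut and well-connected classes. On them, a faster learner cannot tell its unlabeled sample from data unrelated to the target, even with its labeled sample in hand.
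- **The threshold (Theorem 9).** The two exponents match. The minimax error is of order $\min\{1,d/n_L\}$ below the threshold and negligible above it.

**Consequences.** (i) *Explanations of label efficiency.* A small cut and an inverse-polynomial gap cannot by themselves explain the success of a polynomial-time method. (ii) *Choosing augmentations.* Ranking pipelines by their cut omits a cost, since a weaker augmentation can lower the cut while raising the computation exponentially. (iii) *Trading compute for labels.* In the worst case there is no gradual exchange between the two. We return to these points in Section 7.

## 2 Setup and notation

A *seed* is a random point $X\in\mathbb R^d$ with label $Y=y(X)\in\{1,\dots,K\}$, where $K\ge2$. Write $\pi_k=\mathbb P(Y=k)$, and let $e_k$ be the one-hot vector of class $k$. The letter $Z$ denotes a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change between lines.

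A *view* of $X$ is
$$V=M(X)+\sigma Z,$$
where $M$ is a random map, $\sigma>0$, and $X,M,Z$ are independent.

**Assumption 1 (Noise augmentation).** There is $b\ge1$ such that, for every seed $x$, the mean $\bar v(x)=\mathbb E[V\mid X=x]$ exists and
$$\mathbb E\big[F(V-\bar v(x))\mid X=x\big]\le\mathbb EF(b\sigma Z)\qquad\text{for all convex }F.$$

Pure Gaussian noise has $b=1$. Independent masking of coordinates bounded by $s$, followed by noise, satisfies the assumption with $b^2=1+2s^2/\sigma^2$.

### 2.1 The augmentation graph, its cut and its gap

Let $V^+$ be a second independent view of the same seed. Let $V^-$ be a view of an independent seed with label $Y^-$. The edge weights of the augmentation graph are given by the joint density of $(V,V^+)$, which is the kernel $k^{\mathrm{DAF}}$ of Oberman (2026).

**Definition 2 (Cut and gap).** The *cut* is $\alpha=\mathbb P(y(V)\ne Y)$. The instance has *gap* $\gamma\in(0,1]$ if, for every class $k$ and every bounded measurable $f$,
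$$\operatorname{Var}\big(f(V)\mid Y=k\big)\le\frac1{2\gamma}\,\mathbb E\big[(f(V)-f(V^+))^2\mid Y=k\big].\tag{1}$$

The edges that cross a label boundary have total weight at most $2\alpha$. Inequality (1) says that the normalized Laplacian of the graph generated by each class has spectral gap at least $\gamma$. By truncation it extends to every $f$ for which the right side is finite.

**Assumption 3 (Balanced classes of index $r$).** Every $\pi_k\ge1/(2K)$. There is a subspace $W$ of dimension $r\ge1$ such that $y(x)$ depends only on the orthogonal projection $\Pi_Wx$.

Both $W$ and the dependence are unknown, and the dependence is an arbitrary measurable function. Examples are multiclass linear rules and networks of any depth whose first layer has width $r$. The data themselves need not be low-dimensional.

### 2.2 Learners and their running time

A learner knows $d,K,r,b,\sigma,\gamma$. It receives $n_L$ independent labeled seeds, may draw unlabeled seeds and augment them, and predicts the label of a fresh seed. We write $\mathbb E[\mathrm{err}]$ for the probability that this prediction is wrong. The running time includes sampling and prediction. As is customary in work on continuous Learning with Errors, we suppress the finite precision of real arithmetic.

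## 3 The spectral gap gives an inductive algorithm

The algorithm fits polynomial features, so it needs control of high moments. A spectral gap guarantees only exponential tails, which are too heavy for our approximation argument. The following lemma shows that the excess over Gaussian tails lies in one small set, common to all directions. Put $\mu_k=\mathbb E[V\mid Y=k]$.

**Lemma 4 (Gaussian domination).** Suppose Assumption 1 holds and the gap is $\gamma$. For every $\eta\in(0,1/2)$ there is an event $\mathcal G$, determined by $(V,Y)$, with $\mathbb P(\mathcal G)\ge1-\eta$, such that for every class $k$ and every even convex $F\ge0$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}F(V-\mu_k)\mid Y=k\big]\le\mathbb EF(\tau Z),\qquad \tau^2=16b^2\sigma^2\Big\lceil\frac1\gamma\log\frac{db^2}{\gamma\eta}\Big\rceil .$$

For an embedding $\phi$ we use the contrastive loss
$$\ell(\phi)=\frac1\gamma|\phi(V)-\phi(V^+)|^2+2\big(1-|\phi(V)|^2\big)_++\big|\langle\phi(V),\phi(V^-)\rangle\big|.\tag{2}$$

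**Definition 5 (The algorithm).** The parameters are fixed in Appendix A.

1. *Center.* Draw a pilot sample of views. Take as centers the columns of the best rank-$K$ approximation of its data matrix. Let $c(x)$ be the center nearest to $x$. The feature vector $\Phi(x)$ lists, for each center, the indicator that it equals $c(x)$ times each monomial of degree less than $D$ in $x-c(x)$.
2. *Filter.* Draw $m$ independent triples $(V_i,V_i^+,V_i^-)$. Use the semidefinite program (7) to find weights $\omega_i\in[0,1]$, with average close to one, under which the centered views have Gaussian-size moments of order $2D$.
3. *Pretrain.* Minimize $\frac1m\sum_i\omega_i\ell_i(\phi)$ over $\phi=\Theta\Phi$, where $\ell_i$ is (2) on the $i$-th triple. This is a semidefinite program in $\Theta^\top\Theta$. Put $u=\phi/\max\{1,|\phi|\}$.
4. *Probe.* For each class $k$ in the labeled sample, take a view $V^{(k)}$ of its first labeled seed. Given a test seed, draw a view $V$ and return the $k$ that maximizes $\langle u(V),u(V^{(k)})\rangle$.

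**Theorem 6 (Inductive error and running time).** Let $\varepsilon\in(0,1/2)$ and $L=\log(dKb/(\gamma\varepsilon))$. On every instance with cut $\alpha$ and gap $\gamma$ that satisfies Assumptions 1 and 3, the algorithm achieves
$$\mathbb E[\mathrm{err}]\le e^{-n_L/(2K)}+\frac{56K\alpha}{\gamma}+\varepsilon\tag{3}$$
in time $\exp\big((bKrL)^C/\gamma\big)$. When $K=2$, a variant of the probe uses a single label and achieves (3) without the first term.

**Reading the bound.** The first term is at most $K/n_L$. So (3) has the form $C/n_L+R_{\mathrm{DA}}(y)$, up to $\varepsilon$, on fresh points and with an explicit coefficient on the cut. The dimension enters the exponent only through $\log d$. If $b,K,r$ and $1/\gamma$ are polylogarithmic in $d$, inverse-polynomial $\varepsilon$ costs quasi-polynomial time and unlabeled data.

**Proof idea.** A small cut under Gaussian noise means that the label is close to a band-limited function at scale $\sigma$. By Lemma 4, the filtered data spread like a Gaussian of scale about $\sigma/\sqrt\gamma$. On such data, a Taylor polynomial approximates the band-limited function once its degree exceeds the squared ratio of the two scales, which is about $1/\gamma$. Hence some polynomial embedding nearly minimizes (2). Finally, (1) forces every near-minimizer to send the classes to nearly orthonormal vectors.

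## 4 Below the threshold, unlabeled data can be simulated

The lower bound uses the simplest case of the model. Let $\mathcal H(d,\gamma)$ be the set of instances in $\mathbb R^d$ with two classes of probability $1/2$, labels given by a halfspace through the origin, augmentation $V=X+\sigma Z$, gap $\gamma$, and cut at most $e^{-(\log d)^2/4}$.

In the Learning with Errors problem $\mathrm{LWE}_\kappa$, a secret $s$ is uniform in $\{\pm1\}^\kappa$. One observes independent pairs $(a,\chi)$ with $a$ uniform on $(\mathbb R/\mathbb Z)^\kappa$. In the *planted* case, $\chi=\langle s,a\rangle+e \bmod 1$ with independent $e\sim N(0,\kappa^{-2})$. In the *null* case, $\chi$ is uniform and independent of $a$. The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases.

**Assumption 7 (Subexponential LWE).** For every fixed $\beta\in(0,1)$, every non-uniform algorithm running in time $2^{O(\kappa^\beta)}$ has advantage at most $2^{-\kappa^\beta}$ on $\mathrm{LWE}_\kappa$ for all large $\kappa$.

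This form follows from the usual subexponential hardness assumption for the problem of Regev (2009). The reduction is given by Diakonikolas et al. (2022, Section 2), building on Micciancio (2018) and Gupte et al. (2022). The next theorem is unconditional. The assumption is used in Section 5.

**Theorem 8 (Simulation).** Fix $A\ge1$ and let $d$ be large. Suppose $\log^2d\le\kappa\le d/2$ and $1\le n_L\le d^A$. There are a noise level $\sigma$, an efficiently samplable distribution $Q$, and instances $P_v$ indexed by unit vectors $v\in\mathbb R^{d-1}$, with the following properties. In (b) and (c), $v$ is uniformly random.

- (a) Every $P_v$ belongs to $\mathcal H\big(d,\,c/(\kappa\log^{10}d)\big)$.
- (b) Let $S$ consist of $n_L+1$ labeled seeds from $P_v$, and let $T\le2^\kappa$. Let $U$ and $U_0$ consist of $T$ unlabeled seeds from $P_v$ and from $Q$, respectively. A time-$T$ test that distinguishes $(S,U)$ from $(S,U_0)$ with advantage $\eta$ yields a test for $\mathrm{LWE}_\kappa$ with time $\mathrm{poly}(T,d^A)$ and advantage $\eta-d^{-\omega(1)}$.
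- (c) Every rule that uses only $n_L$ labeled seeds has $\mathbb E[\mathrm{err}]\ge c\min\{1,d/n_L\}$, whatever its running time.

**Interpretation.** The distribution $Q$ does not depend on $v$, so a learner can generate $U_0$ itself. Treat the last example in $S$ as the test point. Part (b) then says that every learner too fast to solve $\mathrm{LWE}_\kappa$ has a purely supervised counterpart with the same labels and, up to a negligible term, the same error.

**Proof idea.** LWE samples can be turned into Gaussian samples with a hidden periodic pattern of empty slabs. A single pattern would break each class into many pieces. We average the pattern over a range of periods, with the same hidden direction. Only the slab through the origin is empty for all periods, so the average has two well-connected classes separated by a margin. In the null case the same procedure outputs $Q$.

The reduction must also supply labels without knowing the secret. We arrange that at most $d/4$ labeled points fall near the boundary. The reduction generates them first and plants the secret in a subspace orthogonal to all of them.

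## 5 Label efficiency is all or nothing

**Theorem 9 (The threshold).** Fix $a\in(0,1]$, $\eta\in(0,1)$ and $A\ge1$. Let $\gamma=d^{-a}$ and $1\le n_L\le d^A$, with $d$ large.

1. A learner with running time $\exp(\gamma^{-1}\log^Cd)$ achieves error $d^{-\omega(1)}$ on all of $\mathcal H(d,\gamma)$ from one label.
2. Under Assumption 7, every learner with running time $\exp(\gamma^{-(1-\eta)})$ has
$$\mathbb E[\mathrm{err}]\ge c\min\{1,d/n_L\}$$
on some instance of $\mathcal H(d,\gamma)$.

The bound in part 2 is tight. The hard-margin support vector machine runs in polynomial time, ignores unlabeled data, and has expected error $O(d/n_L)$ by the leave-one-out argument of Vapnik and Chervonenkis (1974).

**Remark 10 (Larger gaps).** For polynomial-time learners, the conclusion of part 2 holds already at $\gamma=\log^{-14}d$. At this gap Theorem 6 runs in quasi-polynomial time.

**Remark 11 (The obstacle is computation).** With unlimited time, one label and $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$ unlabeled seeds give error $O(\alpha/\gamma)+\varepsilon$ on $\mathcal H(d,\gamma)$. Minimize the empirical version of (2) over one-hot encodings of halfspaces, and apply the VC inequality and Lemma 15. Statistical statements of this kind go back to Balcan and Blum (2010).

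## 6 Related work

### 6.1 Guarantees from the augmentation graph

Expansion as a condition for learning from two views is due to Balcan, Blum and Yang (2004), and Wei et al. (2021) use it to analyze self-training. HaoChen et al. (2021) introduced the population augmentation graph and bounded probe error by its cut and conductance. Their finite-sample theorem assumes that the function class contains a population minimizer and that the empirical loss is minimized. Dong et al. (2023) give related cluster-based label bounds, and Li and Neuman (2025) address realizability for data on a manifold. Saunshi et al. (2022) show that analyses which ignore the function class can be vacuous. Our lower bound applies even when the correct class is known and consists of halfspaces.

### 6.2 Computation in semi-supervised learning

Blum and Balcan (2007) asked which statistical gains from unlabeled data can be obtained efficiently. Polynomial-time algorithms are known under stronger structure. Blum and Mansour (2017) treat centered linear separators with weakly dependent views. Cao and Vempala (2023) treat affine images of log-concave product distributions with a slab removed. Dughmi and Pour (2026) prove a barrier for semi-supervised learners restricted to an empirical risk minimization oracle. Theorem 9 concerns all algorithms and identifies the running time at which the gain appears.

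### 6.3 Sources of the techniques

Lemma 4 uses the forward–backward martingale decomposition of Lyons and Zheng (1988), in the spirit of Naor et al. (2006). Running a chain for $\log d$ relaxation times to control all norms on $\mathbb R^d$ is an idea from the theory of nonlinear spectral gaps (Naor, 2017). Eldan and Lehec (2014) and Bizeul and Klartag (2025) prove Gaussian comparisons for log-concave measures. Diakonikolas et al. (2025) obtain sum-of-squares certificates for subgaussian distributions by duality and Gaussian comparison, and our filter follows that pattern. Chandrasekaran et al. (2024) approximate Gaussian-smoothed low-dimensional concepts by polynomials, for supervised learning under tail assumptions.

Hidden-direction hard distributions come from Diakonikolas, Kane and Stewart (2017), and their link to lattices from Bruna et al. (2021). Mixtures over periods appear in lower bounds for Massart noise (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022; Diakonikolas et al., 2022). Lemma 18 is an exact form of a sampling step of Gupte et al. (2022).

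### 6.4 Closest prior results

Kothari, Steinhardt and Steurer (2018) and Li and Liu (2022) cluster mixtures of Poincaré distributions when the means are far apart relative to the Poincaré constant. Theorem 6 requires no separation of means and allows nonlinear boundaries. The hard instances of Bruna et al. (2021) consist of many separated pieces and come without labels. Those of Theorem 8 have two connected classes and remain hard in the presence of noiseless labels, up to the supervised sample complexity. We know of no earlier matching upper and lower bounds on the time needed to exploit an augmentation graph.

## 7 Discussion

**What an explanation must contain.** The instances of Theorem 8 have balanced classes, linear labels, a margin, a negligible cut and a public augmentation. They still defeat every polynomial-time method, whatever its loss or architecture. An account of efficient self-supervised learning must therefore use a very large gap or some further property of the data.

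**The cost of a weak augmentation.** The error floor in (3) is governed by $\alpha/\gamma$, and the logarithm of the worst-case running time by $1/\gamma$. This suggests choosing, among augmentations whose floor is acceptable, the one with the largest gap.

**Compute and labels.** On $\mathcal H(d,d^{-a})$, raising the budget from polynomial time to $\exp(\gamma^{-0.99})$ changes the minimax error by at most a constant factor. Smooth empirical trade-offs between pretraining and labels must reflect structure beyond the cut and the gap.

**Limitations.** Theorem 6 needs a Gaussian component in the augmentation, balanced classes and low index. It does not cover cropping or wide networks, and it is not a practical algorithm. The lower bound is conditional and worst-case, and its instances depend on the label budget. We have not optimized logarithmic factors. Whether polynomial time suffices at constant gap in the generality of Theorem 6 remains open.

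## Appendix A: Proofs

Sections A.1–A.5 prove Theorem 6. There we rescale so that $\sigma=1$, and put $\delta=c\varepsilon\gamma/K$ with $c$ sufficiently small. Sections A.6–A.9 prove Theorems 8 and 9 and use their own notation.

### A.1 A spectral gap gives Gaussian domination (Lemma 4)

Call a random vector $H$ *$\tau$-dominated on* an event $\mathcal G$ if $\mathbb E[\mathbf 1_{\mathcal G}F(H)]\le\mathbb EF(\tau Z)$ for all even convex $F\ge0$. We use the following rule.

> (4) If $H$ is $\tau$-dominated on $\mathcal G$ and $|H'|\le\rho$ on $\mathcal G$, then $H+H'$ is $\max\{2\tau,4\rho\}$-dominated on $\mathcal G$.

To see this, note that an even convex function is nondecreasing along rays from the origin. For a unit vector $e$, Jensen's inequality gives
$$\mathbb EF(4\rho Z)\ge\mathbb EF\big(4\rho|\langle Z,e\rangle|e\big)\ge F(2\rho e).$$
Now apply $F(H+H')\le\frac12F(2H)+\frac12F(2H')$.

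*Proof of Lemma 4.* Condition throughout on $Y=k$.

*Step 1: the chain.* Let $V_0,X_1,V_1,\dots,X_t,V_t$ be the stationary Markov chain in which $X_i$ is drawn from the law of the seed given the view $V_{i-1}$, and $V_i$ is a fresh view of $X_i$. The reversed sequence has the same law.

The operator $\mathsf Pf(V_0)=\mathbb E[f(V_1)\mid V_0]$ is self-adjoint. It is positive semidefinite because $\langle f,\mathsf Pf\rangle=\mathbb E\big(\mathbb E[f(V)\mid X]\big)^2$. By (1), its norm on mean-zero functions is at most $1-\gamma$.

*Step 2: a small remainder.* Applied to linear functions, (1) and Assumption 1 give $\operatorname{Cov}(V)\preceq(b^2/\gamma)I$. Take $t=\lceil\gamma^{-1}\log(db^2/(\gamma\eta))\rceil$ and $R=\mathbb E[V_t\mid V_0]-\mu_k$. Then
$$\mathbb E|R|^2\le e^{-2\gamma t}db^2/\gamma\le\eta.$$
So $\mathcal G=\{|R|\le1\}$ has probability at least $1-\eta$.

*Step 3: two martingales.* Write $V_0-V_t=A^{\leftarrow}-A^{\rightarrow}$, where
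$$A^{\rightarrow}=\sum_{i=1}^t\big(V_i-\bar v(X_i)\big),\qquad A^{\leftarrow}=\sum_{i=1}^t\big(V_{i-1}-\bar v(X_i)\big).$$
Given the chain up to $X_i$, the $i$-th term of $A^{\rightarrow}$ satisfies Assumption 1. Replacing the terms by independent Gaussians, from last to first, gives $\mathbb EF(A^{\rightarrow})\le\mathbb EF(b\sqrt tZ)$ for convex $F\ge0$. By reversal the same holds for $A^{\leftarrow}$. Hence, for even convex $F\ge0$,
$$\mathbb EF\big(\mathbb E[V_0-V_t\mid V_0]\big)\le\tfrac12\mathbb EF(2A^{\leftarrow})+\tfrac12\mathbb EF(2A^{\rightarrow})\le\mathbb EF(2b\sqrt tZ).$$
Since $V_0-\mu_k=\mathbb E[V_0-V_t\mid V_0]+R$, rule (4) completes the proof. ∎

### A.2 Centering without labels

Take a pilot sample of size $m_0=\lceil8d^2K^2/\delta\rceil$.

**Lemma 12 (Centered views).** Let $\Lambda=CKbL/\sqrt\gamma$. With probability at least $1-3\delta$ over the pilot sample, there is an event $\mathcal G'$, determined by $(V,Y)$, with $\mathbb P(\mathcal G')\ge1-3\delta$, on which $H=V-c(V)$ is $\Lambda$-dominated and $|H|^2\le\Lambda^2d/\delta$.

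*Proof.* Apply Lemma 4 with $\eta=\delta/m_0$, so that $\tau\le Cb\sqrt{L/\gamma}$.

*Step 1: each mean has a nearby center.* The vector $G=\mathbf 1_{\mathcal G}(V-\mu_Y)$ satisfies $\mathbb EGG^\top\preceq\tau^2I$ and $\mathbb E|G|^4\le3d^2\tau^4$. Each of the following fails with probability at most $\delta$:

- all pilot views lie in $\mathcal G$, by a union bound;
- $\|m_0^{-1}\sum_iG_iG_i^\top\|\le2\tau^2$, by Chebyshev's inequality in the Frobenius norm;
- every class has at least $m_0/(4K)$ pilot views, by Chebyshev's inequality and a union bound.

Assume all three hold. Let $\mathbf V$ be the data matrix, $\bar{\mathbf V}$ the matrix of the corresponding class means, and $\hat{\mathbf V}$ the best rank-$K$ approximation of $\mathbf V$. Since $\bar{\mathbf V}$ has rank at most $K$, the difference $\hat{\mathbf V}-\bar{\mathbf V}$ has rank at most $2K$ and operator norm at most $2\|\mathbf V-\bar{\mathbf V}\|$. Therefore $\|\hat{\mathbf V}-\bar{\mathbf V}\|_F^2\le16Km_0\tau^2$. Averaging over the columns of class $k$ gives a center $c_k^*$ with $|c_k^*-\mu_k|\le8K\tau$.

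*Step 2: the nearest center is close to the mean.* Suppose $Y=k$ and $c(V)\neq c_k^*$. Let $e$ be the unit vector from $c_k^*$ toward $c(V)$. The inequality $|V-c(V)|\le|V-c_k^*|$ implies
$$|c(V)-c_k^*|\le2\langle V-c_k^*,e\rangle\le16K\tau+2\langle V-\mu_k,e\rangle.$$
There are at most $m_0$ possible vectors $e$. For each fixed one, Lemma 4 with $F=\cosh(s\langle\cdot,e\rangle/\tau)$ gives
$$\mathbb P\big(\mathcal G,\ |\langle V-\mu_k,e\rangle|>s\tau\mid Y=k\big)\le2e^{-s^2/2}.$$
By a union bound, $|c(V)-\mu_Y|\le CK\tau\sqrt L$ on a subset of $\mathcal G$ of probability at least $1-2\delta$. By (4), $H$ is $\Lambda$-dominated on this subset. Markov's inequality gives the bound on $|H|^2$ after removing a further probability $\delta$. ∎

From now on we condition on a pilot sample for which Lemma 12 holds.

### A.3 A small cut gives a band-limited label

**Lemma 13 (Smooth proxy).** There are $\Omega\le C(r+L)$ and a smooth map $g$ from $\mathbb R^d$ to the probability simplex in $\mathbb R^K$ such that
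$$\mathbb E[1-g_Y(V)]\le2\alpha+2\delta,\qquad|\partial_{h_1}\cdots\partial_{h_j}g(x)|\le\prod_{i=1}^j\Omega|\Pi_Wh_i|\tag{5}$$
for all $x$, all $j$ and all directions $h_1,\dots,h_j$.

*Proof.* Work in $W\cong\mathbb R^r$. Choose $s\ge1$ with $s^2\le C(r+L)$ and $\mathbb P(|\Pi_WZ|>s/2)\le\delta^2$. Let $\varphi_s$ be the density of $N(0,s^{-2}I_r)$. The squared unitary Fourier transform of $\sqrt{\varphi_s}$ is the density of $N(0,s^2I_r/4)$.

Restrict that transform to the ball of radius $s^2/2$, normalize it in $L^2$, and invert. This gives a real function $\psi$ with $\|\psi\|_2=1$ and $\langle\psi,\sqrt{\varphi_s}\rangle^2\ge1-\delta^2$. Thus $\psi^2$ is a probability density, and
$$\tfrac12\|\psi^2-\varphi_s\|_1\le\tfrac12\|\psi-\sqrt{\varphi_s}\|_2\,\|\psi+\sqrt{\varphi_s}\|_2\le\delta.$$

Put $g(x)=\int_We_{y(x-z)}\psi(z)^2dz$ and $\Omega=s^2$. By Plancherel's theorem, each derivative of $\psi$ in a direction $h\in W$ multiplies its $L^2$ norm by at most $s^2|h|/2$. The Leibniz rule and Cauchy–Schwarz then give $\|\partial_{h_1}\cdots\partial_{h_j}\psi^2\|_1\le\prod_is^2|h_i|$. This proves the derivative bound.

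For the first bound, replacing $\psi^2$ by $\varphi_s$ gives
$$\mathbb E[1-g_Y(V)]\le\delta+\mathbb P\big(y(M(X)+\sqrt{1+s^{-2}}\,Z)\ne Y\big).$$
On the ball of radius $s$ in $W$, the density of $N(0,(1+s^{-2})I_r)$ is at most $\sqrt e<2$ times that of $N(0,I_r)$. Its mass outside the ball is at most $\delta$. So the last probability is at most $2\alpha+\delta$. ∎

Set
$$D=\big\lceil2e^3r\Lambda^2\Omega^2+2\log(2/\delta)\big\rceil\le(bKrL)^C/\gamma .$$
The dimension of $\Phi$ is $N\le m_0(d+1)^D\le e^{CDL}$. Let $p(x)$ be the Taylor polynomial of $g$ of degree $D-1$ about $c(x)$, evaluated at $x$. By (5), $p=\Theta^*\Phi$ with $\|\Theta^*\|_F^2\le N\Omega^{2D}$, and
$$|p(x)-g(x)|\le\frac{\big(\Omega\,|\Pi_W(x-c(x))|\big)^D}{D!}.\tag{6}$$

### A.4 The filter

Take $m=\lceil e^{CDL}\rceil$ with $C$ sufficiently large. Write $V_{i1},V_{i2},V_{i3}$ for the views in triple $i$, and $H_{ij}=V_{ij}-c(V_{ij})$. Call $\omega\in[0,1]^m$ *admissible* if $\omega_i=0$ whenever some $|H_{ij}|^2>\Lambda^2d/\delta$, the average weight is at least $1-10\delta$, and
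$$4(2D\Lambda^2)^D|\xi|^{2D}-\frac1m\sum_{i,j}\omega_i\langle\xi,H_{ij}\rangle^{2D}\quad\text{is a sum of squares of forms in }\xi\in\mathbb R^d.\tag{7}$$

**Lemma 14 (Filtered approximation).** Admissible weights exist with probability at least $1-2\delta$. All admissible weights satisfy
$$\frac1m\sum_{i,j}\omega_i|p(V_{ij})-g(V_{ij})|^2\le\delta^2 .$$

*Proof.* *Step 1: the candidate.* Let $\omega_i$ indicate that $\mathcal G'$ holds for all three views of triple $i$. Then $\mathbb E\omega_i\ge1-9\delta$, so the average weight is at least $1-10\delta$ with probability at least $1-\delta$.

Let $\Xi$ be the matrix $\frac1m\sum_{i,j}\omega_iH_{ij}^{\otimes D}(H_{ij}^{\otimes D})^\top$ minus its expectation. We have $\mathbb E\|\Xi\|_F^2\le9(\Lambda^2d/\delta)^{2D}/m$. Hence $\|\Xi\|\le\Lambda^{2D}$ with probability at least $1-\delta$. In that case $\Lambda^{2D}|\xi|^{2D}-(\xi^{\otimes D})^\top\Xi\,\xi^{\otimes D}$ is a sum of squares. To prove (7), it remains to show the same for
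$$3(2D-1)!!\,\Lambda^{2D}|\xi|^{2D}-\mathbb E\sum_j\omega_1\langle\xi,H_{1j}\rangle^{2D}.\tag{8}$$

*Step 2: duality.* Sums of squares form a closed convex cone in the space of forms of degree $2D$. It therefore suffices to show that every linear functional $\mathcal L$ that is nonnegative on squares is nonnegative on (8).

The function $F(h)=\mathcal L(\langle\xi,h\rangle^{2D})$ is even and nonnegative. It is convex, because its second derivative in a direction $e$ is
$$2D(2D-1)\,\mathcal L\big((\langle\xi,h\rangle^{D-1}\langle\xi,e\rangle)^2\big)\ge0.$$
Lemma 12 now gives the required inequality:
$$\mathbb E\sum_j\omega_1F(H_{1j})\le3\,\mathbb EF(\Lambda Z)=3(2D-1)!!\,\Lambda^{2D}\mathcal L(|\xi|^{2D}).$$

*Step 3: the approximation.* Let $\omega$ be any admissible weights and $\xi_1,\dots,\xi_r$ an orthonormal basis of $W$. We have $|\Pi_Wh|^{2D}\le r^{D-1}\sum_l\langle\xi_l,h\rangle^{2D}$. Together with (6), (7) and $D!\ge(D/e)^D$, this bounds the weighted squared error by
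$$\frac{4(2rD\Lambda^2\Omega^2)^D}{(D!)^2}\le4\Big(\frac{2e^2r\Lambda^2\Omega^2}D\Big)^D\le4e^{-D}\le\delta^2.\qquad∎$$

### A.5 From the contrastive loss to the error (Theorem 6)

Put $\pi_*=\sum_k\pi_k^2$. For a map $u$ into a Euclidean unit ball, define
$$\mathcal D(u)=\mathbb E\big|\langle u(V),u(V^-)\rangle-\mathbf 1\{Y=Y^-\}\big|.$$

**Lemma 15 (Calibration).** Every such $u$ satisfies $\mathcal D(u)\le\mathbb E\ell(u)-\pi_*$. Every simplex-valued $g$ satisfies $\mathbb E\ell(g)-\pi_*\le14\gamma^{-1}\mathbb E[1-g_Y(V)]$.

*Proof.* Split $\mathcal D(u)=\mathcal D_=+\mathcal D_{\ne}$ according to whether $Y=Y^-$. Applying (1) to each coordinate and using $\pi_k^2\le\pi_k$,
$$\mathcal D_==\sum_k\pi_k^2\big(1-|\mathbb E[u(V)\mid Y=k]|^2\big)\le\mathbb E\big[1-|u(V)|^2\big]+\frac1{2\gamma}\mathbb E|u(V)-u(V^+)|^2 .$$
So the first two terms of (2) have total mean at least $2\mathcal D_=$. The third has mean at least $\pi_*-\mathcal D_=+\mathcal D_{\ne}$. Adding proves the first claim.

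For the second, write $\alpha'=\mathbb E[1-g_Y(V)]$. Since $|g-e_Y|^2\le2(1-g_Y)$, the first term of (2) has mean at most $8\alpha'/\gamma$. Since $1-|g|^2\le2(1-g_Y)$, the second has mean at most $4\alpha'$. When $Y\ne Y^-$, the third is at most $(1-g_Y(V))+(1-g_{Y^-}(V^-))$, so its mean is at most $\pi_*+2\alpha'$. ∎

*Proof of Theorem 6.* *Step 1: running time.* Finding admissible weights is a semidefinite feasibility problem of size $e^{O(DL)}$. As a function of $\Gamma=\Theta^\top\Theta$, the loss (2) is a maximum of four affine functions. We minimize the weighted average loss to accuracy $\delta$ over $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le N\Omega^{2D}$, and take $\hat\phi=\Gamma^{1/2}\Phi$.

Both programs have data and feasible sets bounded by $e^{O(DL)}$. Solving the first approximately changes only constants below. The total time is $e^{O(DL)}\le\exp((bKrL)^C/\gamma)$.

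*Step 2: generalization.* The superlevel sets of $\ell(\Theta\Phi)$, as sets of triples, are unions of four halfspaces in fixed feature spaces of dimension $N^2$. They form a class of VC dimension $O(N^2)$. Integrate the VC inequality over levels in $[0,7/\gamma]$. With probability at least $1-\delta$, the empirical and true means of $\min\{\ell(\Theta\Phi),7/\gamma\}$ differ by at most $\delta/\gamma$ for all $\Theta$. Chebyshev's inequality gives the same for the single bounded function $\ell(g)$.

*Step 3: comparison with the proxy.* Radial projection onto the unit ball increases none of the three terms of (2). Hence $\ell(u)\le\min\{\ell(\hat\phi),7/\gamma\}$.

Put $\epsilon_i^2=\sum_j|p(V_{ij})-g(V_{ij})|^2$. Because $|g|\le1$, we have $\ell_i(p)\le\ell_i(g)+C(\epsilon_i+\epsilon_i^2)/\gamma$. Use in turn Step 2 with the bound on the average weight, the near-optimality of $\hat\phi$, and Lemma 14 with Step 2:
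$$\mathbb E\ell(u)\le\frac1m\sum_i\omega_i\ell_i(\hat\phi)+\frac{C\delta}\gamma\le\frac1m\sum_i\omega_i\ell_i(p)+\frac{C\delta}\gamma\le\mathbb E\ell(g)+\frac{C\delta}\gamma .$$
By Lemmas 13 and 15, $\mathcal D(u)\le(28\alpha+C\delta)/\gamma$, except with probability $C\delta$ over the unlabeled data.

*Step 4: the probe.* The class of the test seed is missing from the labeled sample with probability $\sum_k\pi_k(1-\pi_k)^{n_L}\le e^{-n_L/(2K)}$. If it is present, an error implies
$$\sum_{k\text{ present}}\big|\langle u(V),u(V^{(k)})\rangle-\mathbf 1\{Y=k\}\big|\ge1.$$
Given that class $k$ is present, $V^{(k)}$ has the law of $V^-$ given $Y^-=k$, independently of the test seed. Since $\pi_k\ge1/(2K)$, the sum has mean at most $2K\mathcal D(u)$. This proves (3).

When $K=2$, let $(V^-,Y^-)$ come from the single labeled seed. Predict $Y^-$ if $\langle u(V),u(V^-)\rangle>1/2$, and the other class otherwise. The error is at most $2\mathcal D(u)$. ∎

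### A.6 The hard instances

Labels now take values $\pm1$. Put
$$\lambda=\log d,\qquad\theta=\lambda^{-2},\qquad B=\lambda^3\sqrt\kappa,\qquad\Delta=\frac1{80B},\qquad\sigma=\frac\Delta\lambda .$$

**The weight.** Let $\mathcal I=[\frac14,\frac34]+\mathbb Z$ and $q(s)=\mathbb P(s+e\in\mathcal I)$, where $e\sim N(0,\kappa^{-2})$. Let $J=\lceil\lambda^2\rceil$. Let $\nu\in[1,10]$ be a uniform variable on $[1,9]$ plus the average of $J$ uniform variables on $[0,1]$, all independent. Define
$$w_0(t)=2\,\mathbb E\,q(B\nu t),\qquad w(t)=w_0(t)\,\mathbf 1\{|t|\ge\Delta\}.$$

**Lemma 16 (One empty slab).** The function $w$ is even, and:

- (i) $0\le w\le w_0\le2$ and $w_0-w\le4e^{-\kappa^2/128}$;
- (ii) $w$ is nondecreasing on $[0,4\Delta]$, and $w\ge1/12$ on $[4\Delta,\infty)$;
- (iii) $|w(t)-1|\le e^{-\lambda^2}$ for $|t|\ge1/\lambda$.

*Proof.* Evenness follows from $\mathcal I=-\mathcal I$.

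(i) If $|t|<\Delta$ then $|B\nu t|\le1/8$, so $B\nu t+e\in\mathcal I$ requires $|e|\ge1/8$.

(ii) The density $\vartheta$ of $e\bmod1$ decreases with the distance to $\mathbb Z$, by the Jacobi triple product formula. Hence $q'(s)=\vartheta(\frac14-s)-\vartheta(\frac34-s)\ge0$ on $[0,\frac12]$. For $t\in[0,4\Delta]$ we have $B\nu t\in[0,\frac12]$, which gives monotonicity.

Now let $s=Bt\ge1/20$. The variable $\nu$ has density $1/8$ on $[2,9]$. At least a fraction $0.15$ of the interval $[2s,9s]$ lies in $\mathcal I$. This is clear if its length is at least one, and otherwise it contains $[0.3,0.45]$. Since $q\ge1/3$ on $\mathcal I$, we get $w(t)\ge2\cdot\frac13\cdot\frac78\cdot0.15>\frac1{12}$.

(iii) The function $2q$ has mean one and absolutely summable Fourier coefficients of modulus at most one. If $|t|\ge1/\lambda$ then $B|t|\ge J$. So for integers $j\ne0$,
$$|\mathbb Ee^{2\pi ijB\nu t}|\le\Big(\frac J{\pi|j|B|t|}\Big)^J\le(\pi|j|)^{-J}.$$
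The sum over $j\neq0$ is at most $4\pi^{-J}\le e^{-\lambda^2}$. ∎

**The distributions.** Let $p=\min\{1,c_0d/n_L\}$, where $c_0$ is a small universal constant. Let $\mu=\sqrt{2\log(1/p)}$, so that $\mu\le\lambda$ for large $d$. Write $x=(x_0,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $Q_0$ be the equal mixture of the Gaussians $N((\pm\mu,0),I_d)$. Define
$$dQ\propto\big(1+\theta^{-1}\mathbf 1\{|x_0|\le\theta\}\big)\,dQ_0,\qquad t_v(x)=x_0+\theta\langle v,z\rangle,$$
$$dP_v=\mathcal Z^{-1}w(t_v)\,dQ,\qquad y_v=\operatorname{sign}t_v .$$
Under $Q$, the vector $z$ is standard Gaussian and independent of $x_0$.

Call $\{|x_0|\le2/\lambda\}$ the *band*. Inside it, the density of $x_0$ under $Q_0$ lies between $cp$ and $Cp$. The normalizing constant of $Q$ lies in $[1,2]$. Hence
$$Q(|x_0|\le\theta)\ge cp,\qquad Q(\text{band})\le Cp,\qquad Q(\text{band}^c)\ge\tfrac13 .\tag{9}$$
Since $\Delta/\theta\to0$, Lemma 16(ii) gives
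$$\tfrac1{24}\le\mathbb E_Q[w(t_v)\mid x_0]\le2.\tag{10}$$
In particular $\mathcal Z\in[\frac1{24},2]$. Neither $\mathcal Z$ nor the law of $x_0$ under $P_v$ depends on $v$.

### A.7 The classes are well connected (Theorem 8(a))

The symmetry $x\mapsto-x$ gives each class probability $1/2$. Seeds satisfy $|t_v|\ge\Delta$, and the augmentation adds to $t_v$ a Gaussian of variance at most $2\sigma^2$. So the cut is at most $e^{-\lambda^2/4}$.

For the gap it suffices to treat the positive class. Write $t=t_v$. A probability measure has *Poincaré constant* $C_P$ if $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$ for all smooth bounded $f$.

*Step 1: $Q_0$ conditioned on $\{t\ge4\Delta\}$.* This measure is a mixture $a_+\rho_++a_-\rho_-$ of two Gaussians conditioned on a halfspace. Each has Poincaré constant one by the Brascamp–Lieb inequality. As in Schlichting (2019), decompose
$$\operatorname{Var}f=a_+\operatorname{Var}_+f+a_-\operatorname{Var}_-f+a_+a_-(\mathbb E_+f-\mathbb E_-f)^2.$$
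We have $d\rho_-/d\rho_+=(a_+/a_-)e^{-2\mu x_0}$. By Cauchy–Schwarz, the last term is at most $a_+^2\operatorname{Var}_+f\cdot\mathbb E_-e^{-2\mu x_0}$.

Write $x_0=t/(1+\theta^2)+\zeta$. Under $N((-\mu,0),I_d)$, the variable $\zeta$ is Gaussian and independent of $t$, with mean at least $-\mu\theta^2$ and variance at most $\theta^2$. Since $t\ge0$ under $\rho_-$, we get $\mathbb E_-e^{-2\mu x_0}\le e^{4\mu^2\theta^2}\le C$. So the mixture has Poincaré constant $C$.

*Step 2: adding the weight.* Let $\rho$ be the density of the measure $w(t)\mathbf 1\{t>0\}\,dQ_0$. By Step 1 and Lemma 16, there is a number $f_0$ with
$$\int_{t\ge4\Delta}(f-f_0)^2\rho\le C\int|\nabla f|^2\rho .$$
Let $n=(1,\theta v)/(1+\theta^2)$, so that $t(x+sn)=t(x)+s$. If $0<t(x)<4\Delta$ and $0\le s\le4\Delta$, then $\rho(x)\le C\rho(x+sn)$. Indeed, $w(t)\le24w(t+s)$ by Lemma 16, and each Gaussian density changes by a bounded factor because $\mu\Delta\le1$. Moreover,
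$$(f(x)-f_0)^2\le2\big(f(x+4\Delta n)-f_0\big)^2+8\Delta\int_0^{4\Delta}|\nabla f(x+sn)|^2ds .$$
Integrate against $\rho$ over $\{0<t<4\Delta\}$ and translate. This shows that the normalization of $\rho$ has Poincaré constant $C$.

Passing from $Q_0$ to $Q$ multiplies the density by a factor between $1$ and $1+\lambda^2$, up to normalization. So the positive class of $P_v$ has Poincaré constant $C_P\le C\lambda^2$.

*Step 3: from seeds to views.* This is the argument behind the contraction of the proximal sampler (Chen et al., 2022). For bounded $f$, let $\bar f(x)=\mathbb Ef(x+\sigma Z)$. Then $\sigma\nabla\bar f(x)=\mathbb E[Zf(x+\sigma Z)]$, so Bessel's inequality gives $\sigma^2|\nabla\bar f(x)|^2\le\operatorname{Var}(f(V)\mid X=x)$. Within the class,
$$\operatorname{Var}f(V)=\mathbb E\operatorname{Var}(f(V)\mid X)+\operatorname{Var}\bar f(X)\le\Big(1+\frac{C_P}{\sigma^2}\Big)\cdot\frac12\mathbb E\big(f(V)-f(V^+)\big)^2 .$$
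Finally, $1+C_P/\sigma^2\le C\kappa\lambda^{10}$. ∎

### A.8 What the labels reveal (Theorem 8(c))

Define a labeled distribution $P_v'$ as follows. It agrees with $P_v$ on the band. With the remaining probability, it draws $x$ from $Q$ conditioned on the complement of the band and assigns the label $\operatorname{sign}x_0$.

Outside the band, $|\langle v,z\rangle|\le\lambda$ implies that $|t_v|\ge1/\lambda$ and $\operatorname{sign}t_v=\operatorname{sign}x_0$. By Lemma 16(iii), (9) and (10), the total variation distance between $P_v$ and $P_v'$ is at most $Ce^{-\lambda^2/2}$. We may therefore draw labeled samples from $P_v'$, at a total cost of $d^{-\omega(1)}$.

For a labeled sample $S$, let $E\subseteq\mathbb R^{d-1}$ be the span of the $z$-parts of its points in the band.

**Lemma 17 (A hidden component remains).** Let $v$ be uniform, and let $S$ consist of $n_L$ or $n_L+1$ draws from $P_v'$.

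- (i) Given $S$, the law of $v$ is invariant under orthogonal maps that fix $E$ pointwise.
- (ii) With probability $1-e^{-cd}$, we have $\dim E\le d/4$ and $|v-\Pi_Ev|\ge c_1$, where $c_1>0$ is universal.

*Proof.* (i) The likelihood of $S$ depends on $v$ only through $\Pi_Ev$, and the prior is rotation invariant.

(ii) By (9) and (10), the expected number of points in the band is at most $C(n_L+1)p$. This is at most $d/8$ when $c_0$ is small. By a Chernoff bound, the number is at most $d/4$ with probability $1-e^{-cd}$.

Condition on $v$ and on which points lie in the band. For these points write $z_i=g_iv+z_i^\perp$. The $z_i^\perp$ are independent standard Gaussians in $v^\perp$. The $g_i$ are independent, and by (10) their density is at most $48$ times the standard Gaussian density.

With probability $1-e^{-cd}$, two bounds hold. First, $\sum_ig_i^2\le Cd$, since $\mathbb Ee^{g_i^2/4}\le C$. Second, the matrix with columns $z_i^\perp$ has least singular value at least $\sqrt d/4$. Here we use the standard fact that the least singular value of an $n\times k$ standard Gaussian matrix is at least $\sqrt n-\sqrt k-s$ with probability $1-e^{-s^2/2}$.

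Consequently, for every vector in $E$, the component along $v$ is at most $C$ times the component orthogonal to $v$. So the angle between $v$ and $E$ is bounded below. ∎

*Proof of Theorem 8(c).* Draw the training sample $S$ from $P'_v$ and let $\tilde v=2\Pi_Ev-v$. By Lemma 17(i), $(S,v)$ and $(S,\tilde v)$ have the same law. When $|v-\Pi_Ev|\ge c_1$, consider the set
$$\big\{|x_0|\le\theta,\ \ |\langle\Pi_Ev,z\rangle|\le1,\ \ \langle v-\Pi_Ev,z\rangle\ge3\big\}.$$
Its three conditions are independent under $Q$, so by (9) it has $Q$-measure at least $cp$. On this set $t_v\ge\theta$ and $t_{\tilde v}\le-\theta$. Thus the two labelings disagree there, and both $P_v$ and $P_{\tilde v}$ have density at least $1/24$ with respect to $Q$.

The errors of any classifier under $P_v$ and $P_{\tilde v}$ therefore sum to at least $cp$. Averaging gives $\mathbb E[\mathrm{err}]\ge cp-d^{-\omega(1)}$. Since $p\ge d^{-A}$ for large $d$, the claim follows. ∎

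### A.9 The reduction (Theorems 8(b) and 9)

Write $\hat s=s/\sqrt\kappa$ for the normalized LWE secret.

**Lemma 18 (Samples at any frequency).** Given $f\ge\sqrt{\kappa\log\kappa}$, one can efficiently turn two $\mathrm{LWE}_\kappa$ samples, in expectation, into a pair $(\zeta,\chi)$ with $\zeta\sim N(0,I_\kappa)$. In the planted case, $\chi=f\langle\hat s,\zeta\rangle+e\bmod1$ with independent $e\sim N(0,\kappa^{-2})$. In the null case, $\chi$ is uniform and independent of $\zeta$.

*Proof.* Let $h=f/\sqrt\kappa$, and let $\vartheta_h$ be the density of $hZ\bmod1$ on $(\mathbb R/\mathbb Z)^\kappa$. By Poisson summation and $h^2\ge\log\kappa$,
$$\vartheta_h\le\Big(\sum_{j\in\mathbb Z}e^{-2\pi^2h^2j^2}\Big)^\kappa\le2.$$
Draw samples $(a,\chi)$, accepting each with probability $\vartheta_h(a)/2$, until one is accepted. The accepted $a$ has density $\vartheta_h$.

Draw $\zeta$ from the law of $Z$ given $hZ\equiv a \pmod 1$. This law is a product of one-dimensional discrete Gaussians. Then $\zeta\sim N(0,I_\kappa)$. Because $s$ is an integer vector, $\langle s,a\rangle\equiv f\langle\hat s,\zeta\rangle\pmod 1$. The procedure never inspects $\chi$, so the independence statements hold. ∎

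*Proof of Theorem 8(b).* *Step 1: generate the labels.* Draw a uniform unit vector $v'$ and a sample $S$ of size $n_L+1$ from $P'_{v'}$. Put $\varrho=|v'-\Pi_Ev'|$. Abort unless $\dim E\le d/4$ and $\varrho\ge c_1$. By Lemma 17(ii), the probability of aborting is at most $e^{-cd}$.

Choose a uniformly random linear isometry $O:\mathbb R^\kappa\to E^\perp$, which is possible since $\kappa\le d/2$. For the analysis, define
$$v=\Pi_Ev'+\varrho\,O\hat s .$$
The vector $O\hat s$ is uniform on the unit sphere of $E^\perp$. By Lemma 17(i), $(S,v)$ has the same law as $(S,v')$ outside the abort event.

*Step 2: generate the unlabeled data.* Repeat the following trial independently. Draw $\nu$, and draw $x_0$ from its marginal under $Q$. Apply Lemma 18 at frequency
$$f=B\nu\theta\varrho\ge c_1\lambda\sqrt\kappa\ge\sqrt{\kappa\log\kappa}$$
to obtain $(\zeta,\chi)$. Let $z=O\zeta+z'$, where $z'$ is a standard Gaussian on the orthogonal complement of the range of $O$. Then $x=(x_0,z)$ has law $Q$, independently of $\nu$. Keep $x$ if
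$$\chi'=\chi+B\nu\big(x_0+\theta\langle\Pi_Ev',z\rangle\big)\in\mathcal I .$$
None of these operations uses the secret.

*Step 3: the two cases.* In the null case, $\chi'$ is uniform modulo one and independent of $x$. The kept points are independent draws from $Q$, independent of $S$.

In the planted case, $\chi'\equiv B\nu t_v(x)+e\pmod 1$, so $x$ is kept with probability $w_0(t_v(x))/2$. Given $S,v',O$ and $s$, the kept points are independent with law proportional to $w_0(t_v)\,dQ$. By Lemma 16(i) and (10), $T$ such points are within total variation distance
$$CTe^{-\kappa^2/128}\le e^{-\kappa}=d^{-\omega(1)}$$
of $T$ draws from $P_v$.

In both cases each LWE sample leads to a kept point with probability bounded below by a constant. So $C(T+d)$ LWE samples produce $T$ points, except with probability $e^{-d}$. The output is within $d^{-\omega(1)}$ of $(S,U)$ in the planted case and of $(S,U_0)$ in the null case. Running the given test on this output proves the claim. ∎

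*Proof of Theorem 9 and Remark 10.* For part 1, apply Theorem 6 with $K=2$, $r=b=1$ and $\varepsilon=e^{-\lambda^2/4}$. Then $L=O(\log^2d)$, and the error is $d^{-\omega(1)}$.

For part 2, apply Theorem 8 with $\kappa=\lfloor\gamma^{-1}\lambda^{-11}\rfloor$. By (a), the instances lie in $\mathcal H(d,\gamma)$. Consider the test that runs the learner on the first $n_L$ examples of $S$ and the given unlabeled sample, and reports whether it mislabels the last example of $S$. The test generates the Gaussian augmentations itself.

This test and the reduction in (b) run in time $2^{O(\kappa^{1-\eta/2})}$. By Assumption 7, the test has advantage $d^{-\omega(1)}$. With $U_0$, the learner is a randomized rule that uses only its labeled sample, so by (c) it errs with probability at least $c\min\{1,d/n_L\}$. The same therefore holds with $U$, after halving $c$. This is an average over $v$, so it holds for some $v$.

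For Remark 10, take $\gamma=\lambda^{-14}$, so that $\kappa=\lfloor\lambda^3\rfloor$. Every polynomial in $d$ is then eventually at most $2^{\sqrt\kappa}$, and $2^{-\sqrt\kappa}=d^{-\omega(1)}$. The same argument applies with $\beta=1/2$ in Assumption 7. ∎
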